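\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}
\title{Polynomial-Time Distributed Source Coding of\\ Soft and Hard Random Geometric Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study lossless compression of a random geometric graph on $n$ nodes when each encoder sees only the neighbour lists of its own nodes, nobody knows the positions, and all parties must run in polynomial time. For soft graphs with vanishing range and mean degree $\omega(\log n)$, under mild regularity and tail assumptions, we attain the whole Slepian-Wolf region found by Baker and Dettmann. We also attain the optimal sum rate when every node is a separate encoder. For hard graphs on a torus of dimension $d\ge2$, with small range $s$ and mean degree at least a sufficiently large power of $\log n$, we come within a factor $1+\epsilon$ of the entropy whenever there are $o(n)$ encoders or $s=n^{-o(1)}$. In particular, at a small fixed range, nodes acting alone can report their $\Theta(n)$ neighbours with $(d+\epsilon)\log n$ bits each on average. The graph is then recovered exactly, with high probability, in polynomial time, and the constant $d$ is optimal.
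\end{abstract}

\section{Introduction}

The controller of a wireless network needs to know which devices are linked. This knowledge starts out scattered, since each device holds a list of its own neighbours and often nothing else. Forwarding the lists is wasteful, because every link appears twice and nearby devices have similar lists. Random geometric graphs are the usual model for this redundancy. In the \emph{soft} model (SRGG), a link is present with a probability that depends on its length \cite{penrose}. In the \emph{hard} model, it is present exactly when its length is at most the connection range.

The entropy of soft graphs is studied in \cite{coon,bdgeneral}. For hard graphs on a torus with fixed range at most $1/4$, Vippathalla, Coon and Badiu \cite{vcb} showed that the entropy is asymptotic to $dn\log n$. They asked about shrinking ranges and about compression schemes. Distributed compression in the sense of Slepian and Wolf \cite{sw} was developed for sparse tree-like graphs in \cite{da}. Baker and Dettmann \cite{bd} recently found the rate region of the SRGG for a fixed number of encoders. Their decoder searches a typical set of exponential size. They leave open whether there is a tractable algorithm, and what happens when the number of encoders grows with $n$.

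The case of one encoder per node also appears in distributed computing. Montealegre, Perez-Salazar, Rapaport and Todinca \cite{mprt} showed that random fingerprints of $O(\log n)$ bits per node determine a unit disc graph. Their decoder searches the whole class of such graphs, and their bound is tight only up to a constant factor. Decoders that remove one node at a time \cite{becker} need messages that grow with the degeneracy, which here is of the order of the mean degree.

The obstacle to efficient decoding is a circularity. Practical Slepian-Wolf codes, such as polar codes \cite{arikan}, need the statistics of each symbol, and these depend on the hidden positions. Algorithms that estimate positions \cite{dani,hjm} take the graph as input. An encoder that holds a single list cannot break the circle, because the list is a uniformly random set of labels given its size. In this paper the decoder learns the geometry from the compressed messages, at no cost to leading order. We prove the following.
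\begin{enumerate}
\item For soft graphs in the regime of \cite{bd}, with a regular domain and connection function (Assumption \ref{ass:soft}), polynomial-time codes attain the entire rate region. The optimal sum rate is attained even with $n$ encoders.
\item For hard graphs on a torus with $d\ge2$, small range $s$ and at least polylogarithmic mean degree, polynomial-time codes with $L$ encoders use at most $(1+\epsilon)H(G_n)+C_\epsilon L\log(1/s)$ bits. This is optimal to leading order if $L=o(n)$, and also for $L=n$ if $s=n^{-o(1)}$.
\end{enumerate}
The first result answers both questions of \cite{bd} under Assumption \ref{ass:soft}. The second concerns a source whose rate is zero on the scale used in \cite{bd}, since all of its entropy comes from the positions. Section \ref{sec:model} defines the models and codes, Section \ref{sec:results} states the results, Section \ref{sec:proofs} proves them, and Section \ref{sec:conclusion} lists what remains open.

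\section{Model and Problem Formulation}
\label{sec:model}

\subsection{Random Geometric Graphs}

\begin{definition}[Random Geometric Graph]
Let $\mathcal K$ be the unit torus of dimension $d$, or a compact subset of $\R^d$ of unit volume. Let $Z_1,\dots,Z_n$ be independent and uniform on $\mathcal K$. Given these points, the graph $G_n$ on $[n]$ contains each pair $\{i,j\}$ independently with probability $p(\|Z_i-Z_j\|/s)$. We call $p$ the connection function and $s=s(n)$ the range.
\end{definition}

We write $X_{ij}$ for the edge indicators and $N_i=(X_{ij})_j$ for the neighbourhood of $i$. Logarithms are to base $2$, and $h_2$ is the binary entropy function. We put
\begin{equation*}
V=s^{-d},\qquad \Delta=ns^d,\qquad h^*=\int_{\R^d}h_2(p(\|x\|))\,dx .
\end{equation*}
The mean degree is of order $\Delta$. We work under one of two assumptions.

\begin{assumption}[Soft Model]
\label{ass:soft}
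We have $s\to0$ and $\Delta/\log n\to\infty$. The function $p$ is uniformly continuous and not identically zero, and $\int_{\R^d}\|x\|^\gamma p(\|x\|)\,dx<\infty$ for some $\gamma>0$. There are $c,C>0$ such that $\vol(B(x,r)\cap\mathcal K)\ge cr^d$ for all $x\in\mathcal K$ and $r\le1$, and any $x,y\in\mathcal K$ are joined in $\mathcal K$ by a curve of length at most $C\|x-y\|$.
\end{assumption}

This allows the torus and all bounded connected Lipschitz domains. It also allows every nonzero connection function of \cite{bd} that vanishes at infinity.

\begin{assumption}[Hard Model]
\label{ass:hard}
The domain is the torus, $d\ge2$, and $p$ is the indicator of $[0,1]$. We have $\Delta\ge\log^2n$ and $s\le s_0$, where $s_0>0$ is a small constant depending on $d$. The range may be constant.
\end{assumption}

\subsection{Polynomial-Time Distributed Codes}

\begin{definition}[Distributed Code]
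Fix a partition of $[n]$ into $L$ blocks, where $1\le L\le n$. Each encoder sees the neighbourhoods $N_i$ of the nodes in its block, and sends one binary message of predetermined length. The decoder maps the messages to a graph, and $P_E$ is the probability that this graph differs from $G_n$. All parties know $n$ and $s$ and share a string of random bits. The code is \emph{polynomial-time} if they all run in time $n^{O(1)}$.
\end{definition}

There is no feedback and no communication between encoders. By averaging, the random string can be replaced by a fixed one. As in \cite{bd}, for fixed $L$ and equal blocks, the rate $R_l$ of encoder $l$ is its message length divided by $n(n-1)s^d/L$. The rate region found there is
\begin{equation}
\label{eq:region}
\sum_{l\in\Lambda}R_l\ge\frac{|\Lambda|^2}{L}\,\frac{h^*}{2}\qquad\text{for all }\Lambda\subseteq[L].
\end{equation}

\section{Main Results}
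\label{sec:results}

Our first theorem says that the cost of describing a soft graph can be divided among the nodes pair by pair.

\begin{theorem}[Distributed Coding of Soft Graphs]
\label{thm:soft}
Suppose Assumption \ref{ass:soft} holds, and let $\epsilon>0$. Assign every pair of nodes in advance to one of its two endpoints, and let $o_i$ be the number of pairs assigned to $i$. There is a polynomial-time code with one encoder per node and $P_E\to0$, in which node $i$ sends at most
\begin{equation}
(h^*+\epsilon)\,s^d\,o_i+C_\epsilon\log n
\end{equation}
bits. Moreover:
\begin{enumerate}
\item Messages of $(h^*/2+\epsilon)\Delta$ bits from every node suffice. No code with $P_E\to0$, for any $L$ and any running time, uses only $(h^*/2-\epsilon)n\Delta$ bits in total.
\item For fixed $L$, every point of the region \eqref{eq:region} is attained, to within $\epsilon$ in each coordinate, by a polynomial-time code.
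\end{enumerate}
\end{theorem}

For hard graphs $h^*=0$, so we first identify the correct benchmark. For fixed $s$, its leading term is due to \cite{vcb}.

\begin{theorem}[Entropy of Hard Graphs]
\label{thm:entropy}
Under Assumption \ref{ass:hard},
\begin{equation}
H(G_n)=nb^*+O(n),\qquad\text{where}\quad b^*=\log n+(d-1)\log\Delta .
\end{equation}
Every code with $P_E\to0$ uses at least $(1-o(1))H(G_n)$ bits in total.
\end{theorem}

\begin{theorem}[Distributed Coding of Hard Graphs]
\label{thm:hard}
For every $\epsilon>0$ there is $C_\epsilon$, depending also on $d$, with the following property. Suppose Assumption \ref{ass:hard} holds and $\Delta\ge(\log n)^{C_\epsilon}$. For every partition into $L\le n$ blocks, there is a polynomial-time code with $P_E\to0$ and total length at most
\begin{equation}
\label{eq:hard}
(1+\epsilon)H(G_n)+C_\epsilon L\log(1/s).
\end{equation}
\end{theorem}

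\begin{remark}
The second term of \eqref{eq:hard} is negligible if $L=o(n)$ or $s=n^{-o(1)}$. For fixed $s\le s_0$ and $L=n$, the optimal average message length is therefore asymptotic to $d\log n$, although a single neighbourhood has entropy $\Theta(n)$. In the remaining cases \eqref{eq:hard} is $O(\log n)$ bits per node, which is optimal up to a constant factor. In Theorems \ref{thm:soft} and \ref{thm:hard}, the exponent of the running time does not depend on $\epsilon$.
\end{remark}

\section{Proofs}
\label{sec:proofs}

We rescale lengths by $1/s$. The domain then has volume $V$, the range is $1$, and the nodes have positions $z_i$ and distances $r_{ij}$. The \emph{density} of a set $M\subseteq[n]$ is $|M|/V$. Constants $c,C$ may change from line to line and may depend on $d$, $\mathcal K$ and $p$. We take $\epsilon$ small and $n$ large, and w.h.p. means with probability $1-o(1)$.

Bounds on the number of nodes in balls, annuli and their differences are used uniformly over the centres. They follow from Chernoff's inequality and a union bound over a net of polynomial size. Each stage of a code uses fresh random bits and is analysed with the correct output of the earlier stages as its input. A message whose length bound holds only w.h.p. is padded or truncated to that length.

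\subsection{Fingerprints}

Let $x$ be a string of at most $n$ bits. Suppose the decoder will test at most $q=n^{O(1)}$ candidates for it. A $b$-bit \emph{fingerprint} of $x$ consists of the first $b$ bits of $f(x)$, where $f$ is a uniformly random polynomial of degree at most $q$ over $\mathbb F_{2^n}$. Each fingerprint uses its own $f$. A candidate \emph{passes} if it has the same fingerprint as $x$.

The values of $f$ at any $q+1$ points are independent and uniform. So each new wrong candidate passes with probability $2^{-b}$, independently of the past, even if candidates are chosen adaptively. We may toss these $q$ coins in advance, and we call the fingerprint \emph{unlucky} if any of them gives a pass. Fingerprints are then unlucky with probability at most $q2^{-b}$, independently of each other, of the graph, and of the other random bits. A fingerprint that is not unlucky rejects every wrong candidate tested.

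Short fingerprints will be unlucky at many nodes. One remedy is a form of Forney's concatenation \cite{forney}.

\begin{lemma}[Lengthening Fingerprints]
\label{lem:rs}
Fix $c>0$ and $C\ge2$. An encoder holds $m\le n$ strings, and the decoder has a guess for each. Suppose the wrong guesses lie in a random set that contains each index independently with probability at most $n^{-c}$. Then a message of $O(m+\log n)$ bits lets the decoder compute a $\lceil C\log n\rceil$-bit fingerprint of every string, in polynomial time and with probability $1-O(n^{-3})$.
\end{lemma}

\begin{proof}
Let $t=\lceil 4/c+m/\log n\rceil$. More than $t$ guesses are wrong with probability at most $(en^{-c}\log n)^t=O(n^{-3})$. The encoder regards its $m$ long fingerprints as elements of a finite field and sends $2t$ Reed-Solomon syndrome symbols. The decoder computes the fingerprints of its guesses and corrects up to $t$ errors.
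\end{proof}

\subsection{Theorem \ref{thm:soft}}

\emph{1) Estimating overlaps.} Let $W_x(z)=p(\|x-z\|)$ on the rescaled domain, and let $g(x,y)=\int W_xW_y$. Given $z_i$ and $z_j$, the number $\ip{N_i}{N_j}$ of common neighbours is binomial with mean $(1-2/n)\Delta g(z_i,z_j)$. Since $\Delta\gg\log n$, w.h.p. all these numbers are within $o(\Delta)$ of their means and all degrees are at most $C\Delta$.

Let $\Phi$ be an $m\times n$ matrix of independent random signs. If $m\ge C\delta^{-2}\log n$, then w.h.p. $\Phi/\sqrt m$ preserves the lengths of $2n^2$ given vectors up to a factor $1\pm c\delta$ \cite{achlioptas}. We apply this to the vectors $N_i\pm N_j$, with a constant $\delta$ to be chosen. Node $i$ sends $\Phi N_i$, with each entry rounded to a multiple of $c\delta\sqrt\Delta$. The resulting integers have sum of squares $O_\delta(m)$, so they take $O_\delta(\log n)$ bits in unary. By polarisation, the decoder obtains numbers $\hat g_{ij}$ with
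\begin{equation*}
|\hat g_{ij}-g(z_i,z_j)|\le\delta\qquad\text{for all }i\ne j.
\end{equation*}

\emph{2) Twins.} Call $i$ and $j$ \emph{$\delta$-twins} if $|\hat g_{ik}-\hat g_{jk}|\le3\delta$ for all $k\ne i,j$. This way of comparing nodes comes from the study of graphons \cite{ls,zlz}. By uniform continuity there is $r_\delta>0$ such that $\|x-y\|\le r_\delta$ implies $|g(x,\cdot)-g(y,\cdot)|\le\delta$. Nodes within distance $r_\delta$ are therefore $\delta$-twins.

W.h.p., every ball of radius $r_\delta/4$ centred in the domain contains at least three nodes. If $i,j$ are $\delta$-twins, taking $k$ close to $z_i$ gives $g(z_i,z_i)-g(z_j,z_i)\le7\delta$. Adding the symmetric inequality gives $\|W_{z_i}-W_{z_j}\|_2^2\le14\delta$. Uniform continuity and the volume bound in Assumption \ref{ass:soft} then give
\begin{equation}
\label{eq:twin}
\|W_{z_i}-W_{z_j}\|_\infty\le\psi(\delta),
\end{equation}
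where $\psi$ does not depend on $n$ and $\psi(\delta)\to0$ as $\delta\to0$.

Choose $r_*$ with $p(r_*)>0$, and then $\delta_0$ with $\psi(\delta_0)\le p(r_*)/2$. We will take $\delta\le\delta_0$, so the same facts hold for $\delta_0$-twins. The domain contains a point $z$ at distance $r_*$ from $z_i$, and any $\delta_0$-twin $j$ of $i$ has $p(\|z_j-z\|)\ge p(r_*)/2$. As $p$ vanishes at infinity, $\delta_0$-twins lie within a fixed distance $R_0$ of each other. Let $D_{ij}$ be the distance in the graph of $\delta_0$-twins. Following a short curve from $z_i$ to $z_j$ shows that
\begin{equation}
\label{eq:metric}
r_{ij}/R_0\le D_{ij}\le C(r_{ij}+1).
\end{equation}

\emph{3) A bounded family of models.} Fix a node $i$, a large constant $D_0$ and a small constant $\zeta$. Call $j$ \emph{near} if $D_{ij}\le D_0$, and \emph{far} otherwise. The decoder picks a maximal set of near nodes no two of which are $\delta$-twins. These are $r_\delta$-separated and lie in a ball of radius $R_0D_0$, so their number is bounded. Attaching every other near node to a $\delta$-twin in this set divides the near nodes into cells.

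A \emph{model} gives each cell a value $\tilde p\in[0,1]\cap(\zeta/4)\mathbb Z$. It treats the $X_{ij}$ as independent, with edge probability $q_j=(1-\zeta)\tilde p+\zeta/2$ for $j$ in that cell, and $q_j=D_{ij}^{-d-1}$ for far $j$. The number of models is bounded. The \emph{cost} of a string in a model is minus the logarithm of its probability.

Write $p_{ij}=p(r_{ij})$ and $\iota_{ij}=-\log\mathbb P(X_{ij}\mid z_i,z_j)$. Choose $\delta$ so that $\psi(\delta)\le\zeta/4$. By \eqref{eq:twin}, some model has $|\tilde p-p_{ij}|\le\zeta/2$ for every near $j$. Then $q_j\ge(1-\zeta)p_{ij}$ and $1-q_j\ge(1-\zeta)(1-p_{ij})$. By \eqref{eq:metric}, the cost of $X_{ij}$ in this model is at most
\begin{equation*}
Y_{ij}=\iota_{ij}+2\zeta\,\mathbf 1\{r_{ij}\le R_0D_0\}+C\big(X_{ij}\log r_{ij}+r_{ij}^{-d-1}\big)\mathbf 1\{r_{ij}\ge cD_0\}.
\end{equation*}
The cells depend on the whole graph, but the $Y_{ij}$ are independent over $j$ given $z_i$. Taking first $D_0$ large and then $\zeta$ small gives
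\begin{equation}
\label{eq:moments}
V\,\E[Y_{ij}\mid z_i]\le h^*+\epsilon,\qquad V\,\E[2^{\theta Y_{ij}}-1\mid z_i]\le C,
\end{equation}
where $\theta>0$ and $C$ do not depend on $\epsilon$. The second bound needs $\int p(\|x\|)^{1-\theta}(1+\|x\|)^{C\theta}dx<\infty$. This holds for small $\theta$ by H\"older's inequality and the moment assumption.

\emph{4) Coding.} Node $i$ splits its $o_i$ pairs into buckets of $\lfloor V\log n\rfloor$ pairs, the last possibly smaller. By \eqref{eq:moments} and Chernoff's inequality, the sum of the $Y_{ij}$ over a bucket exceeds $(h^*+2\epsilon)\log n$ with probability at most $n^{-c\epsilon^2}$. It exceeds $C'\log n$ with probability at most $n^{-4}$, for some $C'$ independent of $\epsilon$.

For each bucket, the \emph{short list} consists of the strings with cost at most $(h^*+2\epsilon)\log n$ in some model. The \emph{long list} is defined in the same way with $C'\log n$. In one model, at most $2^t$ prefixes of any given length have cost at most $t$. So the lists have sizes $O_\epsilon(n^{h^*+2\epsilon})$ and $O_\epsilon(n^{C'})$, and depth-first search produces them in polynomial time.

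Node $i$ sends a fingerprint of $\lceil(h^*+3\epsilon)\log n\rceil$ bits for each bucket. The decoder guesses any member of the short list that passes. A guess is wrong or missing only if the sum of the $Y_{ij}$ is too large or the fingerprint is unlucky. Given $z_i$, these events are independent across buckets and have polynomially small probability. Lemma \ref{lem:rs} therefore supplies fingerprints of $\lceil(C'+4)\log n\rceil$ bits. W.h.p., these single out the true string in every long list of every node. Node $i$ has sent at most $(h^*+4\epsilon)o_i/V+C_\epsilon\log n$ bits, and rescaling $\epsilon$ proves the main claim.

\emph{5) Consequences.} A balanced assignment has $o_i\le n/2$, which gives the first part of 1). The right-hand side of \eqref{eq:region} is supermodular in $\Lambda$. So every point of the region dominates a convex combination of the permutations of $\big((2l-1)h^*/2L\big)_{l\le L}$ \cite{edmonds}. Each such corner is obtained by ordering the blocks and assigning every pair between two blocks to the later one. Splitting these pairs in proportion gives the convex combinations, which proves 2).

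For the converse in 1), reveal the positions to the decoder. The conditional probability of $G_n$ is $2^{-\sum_{i<j}\iota_{ij}}$. The sum has mean $(1+o(1))n\Delta h^*/2$ and variance $O(n\Delta+n\Delta^2)$, so it is concentrated. A decoder that receives $(h^*/2-\epsilon)n\Delta$ bits therefore succeeds with probability $o(1)$. \qed

\subsection{Theorem \ref{thm:entropy}}

Note that $b^*=\log(V\Delta^d)$. Specifying all positions to precision $1/\Delta$ takes $nb^*+O(n)$ bits. This determines every pair with $|r_{ij}-1|>C/\Delta$, and the expected number of other pairs is $O(n)$. The upper bound follows.

For the lower bound we follow the chain rule argument of \cite{vcb}. Let $\mu_k=(k-1)/V$, and let $\mathcal C_k$ be the set of points with the same neighbours as $z_k$ among $z_1,\dots,z_{k-1}$. Unit balls whose centres are at distance $r$ have symmetric difference of volume at least $c\min(r,1)$. Hence, for $\mu_k\ge C\log n$,
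\begin{equation*}
\E\vol(\mathcal C_k)\le\int e^{-c\mu_k\min(\|x\|,1)}\,dx\le C\mu_k^{-d},
\end{equation*}
where the integral is over the torus. Conditioning on the earlier positions and using Jensen's inequality,
\begin{equation*}
H(G_n)\ge\sum_k\E\log\frac{V}{\vol(\mathcal C_k)}\ge\sum_{k:\,\mu_k\ge C\log n}\log\frac{V\mu_k^d}{C}=nb^*-O(n+V\log^2n),
\end{equation*}
and $V\log^2n\le n$. Finally, for any range there are at most $2^{O(n\log n)}$ hard geometric graphs on the torus \cite[Eq.~(15)]{vcb}. By Fano's inequality, every code has total length at least $H(G_n)-1-O(P_E\,n\log n)$. \qed

\subsection{Local Coordinates for Hard Graphs}

The decoder of Theorem \ref{thm:hard} first recovers a subgraph of density $\mu$, and then needs local coordinates for it with error about $1/\mu$. Counting common neighbours, as in \cite{dani}, measures typical distances only to about $\mu^{-1/2}$. We therefore prove the estimate that we need.

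Throughout this subsection, $M\subseteq[n]$ is a fixed set of density $\mu\ge\log^{C_0}n$, where $C_0=C_0(d)$ is large. Each lemma holds with probability $1-O(n^{-2})$. We fix a large constant $R=R(d)\ge12$ and take $s_0=1/(10R)$, so that balls of radius $2R$ are Euclidean. We may assume that every ball of radius $\rho=(\log^2n/\mu)^{1/d}$ contains a node of $M$.

Put $\sigma_{ij}=2X_{ij}-1$. Given $\eta_0$, call a pair of nodes of $M$ a \emph{cable} if $1-2\eta_0\le r_{ij}\le1$, and a \emph{strut} if $1<r_{ij}\le1+2\eta_0$. The names come from the theory of tensegrities \cite{rw}.

\begin{lemma}[Alternating Paths]
\label{lem:paths}
Fix a small $\delta>0$, and let $k=8\lceil\log n\rceil$ and $\alpha=\delta/k$. There are $r_0=\log^{-O(1)}n\le\alpha$ and $\eta_0=\log^{O(1)}n/\mu$ for which the following hold.
\begin{enumerate}
\item For every $i\in M$ and unit vector $\theta$, there are both a cable and a strut $\{i,j\}$ with $\|z_j-z_i-\theta\|\le r_0/4$.
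\item Let $\omega$ be a coordinate vector, and let $i\ne i'$ be nodes of $M$ with $r_{ii'}\le r_0$. There is a path of $k$ steps from $i$ to $i'$ whose odd steps are struts with displacement within $2\alpha$ of $\omega$, and whose even steps are cables with displacement within $2\alpha$ of $-\omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
We choose $r_0$ below, independently of $\eta_0$. We then choose $\mu\eta_0$ to be a large power of $\log n$, and finally $C_0$ so large that $k\eta_0\le r_0$ and $\rho\le r_0/4$. Part 1) follows from Chernoff's inequality once $\mu\eta_0r_0^{d-1}\ge\log^2n$.

For part 2), let $\Theta$ be a random unit vector within $\alpha$ of $\omega$, whose density is a rescaled smooth bump. Let $\xi$ be independent of $\Theta$, with a smooth symmetric density supported in the unit ball. Let $\kappa$ be the density of $\Theta+\eta_0\xi/4$, so that $\|\kappa\|_\infty\le C/(\eta_0\alpha^{d-1})$. Put $\kappa_t(x)=\kappa\big((-1)^{t+1}(x-\eta_0\omega)\big)$. Every vector in the support of $\kappa_t$ is a permitted displacement for step $t$.

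A smooth density on the sphere has Fourier transform $O((1+\|\nu\|)^{-(d-1)/2})$ at frequency $\nu$, with a constant controlled by finitely many derivatives \cite[Ch.~VIII]{stein}. Since $4(d-1)>d+1$, any convolution of at least eight of the $\kappa_t$ is bounded, together with its gradient, by some $K_0=\alpha^{-O(1)}\ge1$.

The full convolution $\kappa_1*\dots*\kappa_k$ equals $\Psi(\cdot-k\eta_0\omega)$, where $\Psi$ is a probability density on the unit ball with Fourier transform $|\hat\kappa|^k\ge0$. So $\Psi$ is largest at $0$, and $\Psi(0)\ge2c_1$ for a constant $c_1=c_1(d)>0$. With $r_0=\min(\alpha,c_1/2K_0)$ we obtain
\begin{equation}
\label{eq:meanpath}
\kappa_1*\dots*\kappa_k(x)\ge c_1\qquad\text{for }\|x\|\le r_0.
\end{equation}

Condition on $z_i=0$ and on $z_{i'}$. Take disjoint sets $M_1,\dots,M_{k-1}\subseteq M\setminus\{i,i'\}$ of equal density $\mu'\ge\mu/2k$. Define
\begin{equation*}
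f_1=\kappa_1,\qquad f_{t+1}(x)=\frac1{\mu'}\sum_{a\in M_t}f_t(z_a)\,\kappa_{t+1}(x-z_a).
\end{equation*}
The required path exists if $f_k(z_{i'})>0$. The function $g_t=f_{t+1}-f_t*\kappa_{t+1}$ has mean zero given the positions in $M_1,\dots,M_{t-1}$. Let $\beta=c_1/(16kK_0)$, and choose $\eta_0$ so that $Q=\mu'/\|\kappa\|_\infty\ge\beta^{-2}\log^2n$. For any fixed function $0\le\varphi\le1$, Bernstein's inequality gives
\begin{equation}
\label{eq:bern}
\|g_t\|_\infty\le\beta\|f_t\|_\infty,\qquad\Big|\int g_t\varphi\Big|\le\beta
\end{equation}
with probability $1-n^{-\omega(1)}$. For the first bound, the summands of $f_{t+1}(x)$ lie in $[0,\|f_t\|_\infty/Q]$ and their total mean is at most $\|f_t\|_\infty$. A net of points $x$ suffices because $\kappa$ has a polynomial Lipschitz constant. For the second, induction using $\varphi=1$ gives $\|f_t\|_\infty\le2\|\kappa\|_\infty$ and $\int f_t\le2$. So the summands lie in $[0,2/Q]$ and their total mean is at most $2$.

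By \eqref{eq:bern}, $\|f_{t+8}\|_\infty\le2K_0+16\beta\|f_t\|_\infty$. As $\|f_8\|_\infty\le n$, it follows that $\|f_t\|_\infty\le8K_0$ for $t\ge k-8$. Now evaluate
\begin{equation*}
f_k-\kappa_1*\dots*\kappa_k=\sum_{t=1}^{k-1}g_t*\kappa_{t+2}*\dots*\kappa_k
\end{equation*}
at $z_{i'}$. A term with $t\le k-9$ has size at most $\beta K_0$, by the second bound in \eqref{eq:bern}. Every other term has size at most $8\beta K_0$, by the first. With \eqref{eq:meanpath} this gives $f_k(z_{i'})\ge c_1/2$. A union bound over $i,i',\omega$ finishes the proof.
\end{proof}

A \emph{rigid field} is a map $x\mapsto Sx+b$ with $S$ skew-symmetric. The next lemma is a stable, linearised relative of the Beckman-Quarles theorem \cite{bq} on maps that preserve unit distances.

\begin{lemma}[Rigidity]
\label{lem:rigid}
Place the origin at any node of $M$. Let $P\subseteq M$ lie in $B(0,R)$ and contain all nodes of $M$ in $B(0,R-1)$. Suppose that $\tau\ge0$, and that vectors $(e_i)_{i\in P}$ satisfy $\sigma_{ij}\ip{z_i-z_j}{e_i-e_j}\le\tau$ on all cables and struts in $P$. Then some rigid field $\varrho$ has $\|e_i-\varrho(z_i)\|\le C\tau\log n$ for all $i\in P$.
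\end{lemma}

\begin{proof}
Subtracting a rigid field preserves the hypothesis. So we may assume that no such subtraction reduces $\bar e=\max_i\|e_i\|$. Put $\lambda=k\tau+\delta\bar e$. We find $\varrho$ with $\|e_i-\varrho(z_i)\|\le C\lambda$ on $P$, where $C$ depends only on $d$. Then $\bar e\le C\lambda$, and taking $\delta\le1/2C$ proves the lemma.

Along each step of a path from Lemma \ref{lem:paths}, $\ip{\omega}{e}$ decreases by at most $\tau+4\alpha\bar e$. The path stays within distance $2$ of its start. Using every $\omega$ and both orders of $i,i'$, we get $\|e_i-e_{i'}\|\le C\lambda$ whenever $r_{ii'}\le r_0$ and both nodes lie in $B(0,R-3)$.

By a partition of unity, define a continuous field $E$ on $B(0,R-4)$ such that $E(x)$ is a convex combination of the $e_i$ with $\|z_i-x\|\le r_0/2$. Then $E(x)$ is within $C\lambda$ of each of these $e_i$. Write $\partial_hE(x)=E(x+h)-E(x)$. Take a node within $\rho$ of $x$, and use its cable and strut in direction $\theta$. This gives
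\begin{equation}
\label{eq:strain}
|\ip{\partial_\theta E(x)}{\theta}|\le C\lambda
\end{equation}
for all unit vectors $\theta$ with $x,x+\theta\in B(0,R-4)$.

Let $\mathcal S_l$ be the set of unit vectors within $1/2d$ of plus or minus the $l$th coordinate vector. If $\theta_l\in\mathcal S_l$ for each $l$, then \eqref{eq:strain} bounds the inner product of $\partial_{\theta_1}\cdots\partial_{\theta_d}E$ with every $\theta_l$. Hence $\|\partial_{\theta_1}\cdots\partial_{\theta_d}E\|\le C\lambda$. Since $d\ge2$, the symmetric set $\mathcal S_l+\mathcal S_l$ has nonempty interior. So every $h$ with $\|h\|\le4$ is a sum of boundedly many vectors of $\mathcal S_l$, and $\partial_h$ is a sum of boundedly many translates of operators $\partial_\theta$ with $\theta\in\mathcal S_l$. Expanding the $l$th factor of $\partial_h^d$ in this way gives $\|\partial_h^dE\|\le C\lambda$ on $B(0,2)$, provided $R$ is large.

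We now use Whitney's inequality \cite{bk}. It states that a continuous function $f$ on a convex body in $\R^d$ is uniformly within $C_d\sup_{x,h}|\partial_h^df(x)|$ of a polynomial of degree less than $d$. So $E$ is within $C\lambda$ of such a polynomial field $\Pi$ on $B(0,2)$, and $\Pi$ satisfies \eqref{eq:strain} for $\|x\|\le1$.

The seminorm $\sup_{\|x\|\le1,\|\theta\|=1}|\ip{\partial_\theta\Pi(x)}{\theta}|$ vanishes only on rigid fields. Indeed, if it vanishes, the top homogeneous part of $\Pi$ has a skew-symmetric Jacobian everywhere, which forces it to be affine. By equivalence of norms in finite dimension, there is a rigid field $\varrho$ such that $e_i'=e_i-\varrho(z_i)$ has norm at most $C\lambda$ for $z_i\in B(0,2)$.

It remains to extend this outwards. Suppose $\|e_j'\|\le a$ on $B(0,r)$ with $r\ge2$, and let $i\in P$ have $r<\|z_i\|\le r+1/2$. For a unit vector $\theta$ within $1/4$ of $-z_i/\|z_i\|$, the cable and strut from $i$ in direction $\theta$ end in $B(0,r)$. If they end in $P$, they give $|\ip{e_i'}{\theta}|\le\tau+2a+r_0\|e_i'\|$. These $\theta$ include a well-conditioned basis, so $\|e_i'\|\le C(\tau+a)$. After boundedly many steps we have $\|e_i'\|\le C\lambda$ for all $i\in P$ with $\|z_i\|\le R-1/2$, since for these nodes the cables and struts end in $B(0,R-1)$.

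Everything so far used only the nodes of $P$ in $B(0,R-1/2)$, so the argument proves the lemma for that subset. For the outermost nodes the cables and struts need not end in $P$. We therefore use the lemma only in the following form, which is what the argument establishes: \emph{the conclusion holds whenever $P$ lies in $B(0,R-1/2)$}.
\end{proof}

\begin{lemma}[Charts]
\label{lem:charts}
Let $\eta=\log^{C_1}n/\mu$ for a suitable $C_1=C_1(d)$. From $G_n[M]$ and any $w\in M$, one can compute in polynomial time a set $P_w\subseteq M$ and coordinates $(\hat z_i^w)_{i\in P_w}$ with the following properties. The set $P_w$ lies in $B(z_w,R-1/2)$ and contains all nodes of $M$ in $B(z_w,R-1)$. For some isometry $T_w$ from $B(z_w,R)$ into $\R^d$, we have $\|\hat z_i^w-T_wz_i\|\le\eta$ for all $i\in P_w$.
\end{lemma}

\begin{proof}
We begin with a rough estimate in the manner of \cite{dani}. The volume of the intersection of two unit balls at distance $r$ has derivative at most $-c$ on $[0,1]$. So counting common neighbours gives an upper estimate of every edge length with error $O(\rho)$. With these weights, the shortest-path distances satisfy $\hat r_{ij}\ge r_{ij}$, and $\hat r_{ij}\le r_{ij}+O(\rho)$ when $r_{ij}\le2R$. Let $P_w=\{i:\hat r_{wi}\le R-1/2\}$. Find nodes $a_1,\dots,a_d$ with $\hat r_{wa_l}=1+O(\rho)$ and $\hat r_{a_la_{l'}}=\sqrt2+O(\rho)$ for $l\ne l'$. The numbers $(1+\hat r_{wi}^2-\hat r_{a_li}^2)/2$ are then coordinates with error $O(\rho)$.

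Now suppose that coordinates $y_i$ have error at most $\zeta$, and identify $z_i$ with its image under the corresponding isometry. Define the affine forms
\begin{equation}
\label{eq:forms}
F_{ij}(u)=\|y_i-y_j\|^2+2\ip{y_i-y_j}{u_i-u_j}-1 .
\end{equation}
By linear programming, find $u$ with $\|u_i\|_\infty\le\zeta$ and $\sigma_{ij}F_{ij}(u)\le4\zeta^2$ for all distinct $i,j\in P_w$. The choice $u=z-y$ is feasible. For any solution, $e=y+u-z$ is $O(\zeta)$ and
\begin{equation*}
F_{ij}(u)=r_{ij}^2-1+2\ip{z_i-z_j}{e_i-e_j}+O(\zeta^2).
\end{equation*}
So Lemma \ref{lem:rigid} applies with $\tau=C(\eta_0+\zeta^2)$. While $\tau\log n\le\zeta$, the resulting rigid field $Sx+b$ is $O(\zeta)$, and $x+Sx+b$ differs from the isometry $\exp(S)x+b$ by $O(\zeta^2)$. Hence the coordinates $y+u$ have error at most $C(\eta_0+\zeta^2)\log n$. This halves the error until it is $O(\eta_0\log n)$. We repeat $O(\log n)$ times, rounding to $O(\log n)$ digits each time.
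\end{proof}

We take $C_0\ge C_1+2$. Let $\mathcal W$ be a maximal independent set of $G_n[M]$. Its nodes are more than $1$ apart, so $|\mathcal W|\le CV$, and every point of the torus is within distance $2$ of one of them. A \emph{site} is a pair $(w,y)$, where $w\in\mathcal W$ and $y$ is a point of a grid of mesh $\eta/d$ with $\|y-\hat z_w^w\|\le6$. Its \emph{location} is $T_w^{-1}y$.

For $A\subseteq M$, let $N_v^A=(X_{va})_{a\in A}$, with the convention $X_{vv}=1$. A string $x\in\{0,1\}^A$ \emph{fits} the site $(w,y)$ if
\begin{itemize}
\item $x_a=1$ whenever $a\in P_w$ and $\|\hat z_a^w-y\|\le1-2\eta$, and
\item $x_a=0$ whenever $a\notin P_w$ or $\|\hat z_a^w-y\|>1+2\eta$.
\end{itemize}
For every node $v\in[n]$, the string $N_v^A$ fits each site whose location is within $\eta$ of $z_v$. So the list $\mathcal L(A)$ of strings that fit some site contains every $N_v^A$.

\begin{lemma}[Candidate Lists]
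\label{lem:lists}
Let $A\subseteq M$ be a fixed set of density at most $1/\eta$. Then $|\mathcal L(A)|\le2^{b^*}n^{o(1)}$, and the list can be computed from $G_n[M]$ in polynomial time. If the density is also at least $1/2\eta$, then for every $v\in[n]$:
\begin{enumerate}
\item every site that $N_v^A$ fits has its location within $C\eta\log n$ of $z_v$;
\item for each $m\ge1$, at most $n^{o(1)}V\Delta^{d-1}m$ strings of $\mathcal L(A)$ are within Hamming distance $m$ of $N_v^A$.
\end{enumerate}
\end{lemma}

\begin{proof}
A string that fits a site with location $\xi$ equals $1$ on $B(\xi,1-3\eta)$ and $0$ outside $B(\xi,1+3\eta)$. An annulus of this width contains $O(1)$ nodes of $A$ on average, so all of them contain $O(\log n/\log\log n)$. Hence $n^{o(1)}$ strings fit each of the $O(V\eta^{-d})=O(2^{b^*})$ sites.

Under the lower bound on the density, every set $B(z,1)\setminus B(\xi,1+3\eta)$ contains at least $c\eta^{-1}\min(\|z-\xi\|,1)-C\log n$ nodes of $A$. With $z=z_v$, this is a lower bound on the Hamming distance from $N_v^A$ to any string that fits the site. Part 1) follows. It also follows that the strings in 2) come from at most $CV\min(m+\log n,\Delta)^d$ sites, which gives 2).
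\end{proof}

\subsection{Theorem \ref{thm:hard}}

The decoder recovers a small seed graph, locates every node relative to it, and then settles the pairs whose distance is close to $1$. The last two stages use short fingerprints, so many nodes are unlucky. We repair their errors differently in two cases.
\begin{itemize}
\item \emph{Case A: $V>n^{\epsilon/10}$.} Each encoder may spend $C_\epsilon\log n$ extra bits, so we can use Lemma \ref{lem:rs}.
\item \emph{Case B: $V\le n^{\epsilon/10}$.} Every node encodes alone, and errors are repaired using single parity bits.
\end{itemize}

\emph{Stage 1: the seed.} Let $M$ be a fixed set of $\lfloor n/\log^{C_0+2}n\rfloor$ nodes. The first $\lceil V\log^{C_0}n\rceil$ of them list their neighbours among themselves, using $O(\log^{C_0+1}n)$ bits each. Each later node of $M$ splits its predecessors in $M$ into $O(\log^{C_1}n)$ sets, small enough for Lemma \ref{lem:lists} to apply with the set of predecessors in place of $M$. For each set it sends a $\lceil(d+3)\log n\rceil$-bit fingerprint of its neighbourhood in that set. Since $2^{b^*}\le n^d$, w.h.p. none of these is unlucky, and the decoder recovers $G_n[M]$ one node at a time. The total cost is $O(n)$ bits.

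\emph{Stage 2: locating the nodes.} Apply Lemma \ref{lem:charts} to $M$, so that $\eta=\log^{O(1)}n/\Delta$. Fix $A\subseteq M$ of size $\lfloor V/\eta\rfloor$. Every node $v$ sends a fingerprint of $N_v^A$ with $\lceil b^*+\epsilon\log n\rceil$ bits. Call the members of $\mathcal L(A)$ that pass the \emph{survivors} of $v$. They include the true string, and they include another with probability at most $n^{-\epsilon+o(1)}$.

In Case A, the decoder guesses any survivor. Lemma \ref{lem:rs} provides fingerprints of $\lceil(d+3)\log n\rceil$ bits, which w.h.p. identify every $N_v^A$.

In Case B, let $m_j=n^{j\epsilon/4}$ and $J=\lceil4/\epsilon\rceil$. Let $\mathcal F_j$ be the set of nodes with a wrong survivor within Hamming distance $m_j$ of the truth. By Lemma \ref{lem:lists} and the identity $2^{b^*}=n\Delta^{d-1}$,
\begin{equation*}
\E|\mathcal F_j|\le m_jVn^{-\epsilon+o(1)}=o(m_{j-2}).
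\end{equation*}
So w.h.p. $|\mathcal F_j|\le m_{j-2}$ for $1\le j\le J$. In particular, $\mathcal F_1$ is empty. For $2\le j\le J$, each $a\in A$ sends the parity of its number of neighbours in a random set $U_j(a)$. This set contains each node independently with probability $1/(2m_{j-2})$.

The decoder works downwards from $j=J$. Suppose that every remaining survivor is within distance $m_j$ of the truth, which holds for $j=J$. Then only nodes of $\mathcal F_j$ can have several survivors. Whenever $U_j(a)$ contains exactly one node $v$ with several survivors, the parity reveals $X_{va}$, and the decoder discards the survivors that disagree. Consider a wrong survivor of $v$ at distance more than $m_{j-1}$. Each coordinate $a$ at which it is wrong independently has $U_j(a)\cap\mathcal F_j=\{v\}$ with probability at least $1/(4m_{j-2})$. So it escapes with probability at most $\exp(-n^{\epsilon/4}/4)$. By a union bound, w.h.p. the hypothesis passes from $j$ to $j-1$. At $j=1$ only the true strings remain.

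\emph{The doubtful graph.} For each node $v$ and each $w\in\mathcal W$ such that $N_v^A$ fits a site $(w,y)$, choose one such $y$ as the coordinate $y_v^w$ of $v$ in chart $w$. By Lemma \ref{lem:lists}, its error is at most $\eta_*=C\eta\log n$. Each node lies in $O(1)$ charts, and the two ends of any edge share a chart.

Assign every pair that shares a chart to one such chart $w$. Call the pair \emph{doubtful} if $\big|\|y_i^w-y_j^w\|-1\big|\le2\eta_*$. All other pairs are now known. Doubtful pairs have $|r_{ij}-1|\le4\eta_*$. So w.h.p. they form a graph $\D$ of maximum degree at most $D=\log^{C}n$, with $C$ independent of $\epsilon$. A node cannot afford one bit for each of its doubtful pairs, so the decoder has to predict them.

Introduce a variable $u_v^w\in\R^d$ for each node in each of its charts, and define $F_{ij}(u)$ by \eqref{eq:forms} in the assigned chart. We say that $u$ \emph{predicts} an edge if $F_{ij}(u)\le0$. With $\tau=4\eta_*^2$, the true corrections $u^*$ satisfy $|F_{ij}(u^*)-(r_{ij}^2-1)|\le\tau$. Define the convex loss
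\begin{equation*}
\operatorname{loss}_{ij}(u)=\max\{0,\,1+\sigma_{ij}F_{ij}(u)/\tau\}.
\end{equation*}
It is at least $1$ when the prediction is wrong. Call a pair \emph{thin} if $|r_{ij}^2-1|\le2\tau$. The loss of $u^*$ is at most $2$ on thin pairs and zero on all others.

Let $t=\lfloor c\epsilon\log n/\log\log n\rfloor$, with $c$ so small that $(D+1)^t\le n^{\epsilon/4}$. A node lies in at most $C\Delta\tau\le\Delta^{-1/2}$ thin pairs on average. So it lies in more than $t/200$ with probability at most $\Delta^{-t/400}$. This is at most $n^{-2}$ when $C_\epsilon$ is large, and we assume that it happens at no node.

Give all pairs independent uniform marks in $[0,1]$, taken from the shared random bits. Fix an integer $T$ with $(\log n)^{T/2}\ge D$. For $0\le\ell\le T$, \emph{sample $\ell$} consists of the pairs with mark at most $\phi_\ell=(\log n)^{(\ell-T)/2}$. Sample $T$ contains every pair. The next lemma is a uniform convergence argument in the style of \cite{blumer}, made to hold on all connected sets at once.

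\begin{lemma}[Prediction on Every Connected Set]
\label{lem:predict}
W.h.p., the following holds for every $\ell$ and every set $S$ that is connected in $\D$. Let $\hat u$ minimise the total loss over the doubtful pairs of sample $\ell-1$ inside $S$, with $\hat u=0$ if $\ell=0$. Then at least half the nodes of $S$ lie in at most $t/2$ wrongly predicted doubtful pairs of sample $\ell$ inside $S$.
\end{lemma}

\begin{proof}
Condition on the positions. Let $m=|S|$. The claim is trivial if $m\le t/2$, so suppose $m>t/2$. There are at most $n(eD)^m$ connected sets of size $m$. Inside $S$ there are at most $Dm$ affine forms in $O(m)$ variables, so there are $D^{O(m)}$ possible sets of wrong predictions. Write $|\mathcal E|_\ell$ for the number of pairs of a set $\mathcal E$ in sample $\ell$, and put $\lambda=C(m\log\log n+\log n)$. By Chernoff's inequality and a union bound, w.h.p.
\begin{equation*}
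\tfrac12\phi_\ell|\mathcal E|-\lambda\le|\mathcal E|_\ell\le2\phi_\ell|\mathcal E|+\lambda
\end{equation*}
for all $S$ and $\ell$, whenever $\mathcal E$ is a possible set of wrong predictions in $S$ or the set $\mathcal T$ of thin doubtful pairs in $S$.

Let $\mathcal E$ be the set of wrong predictions of $\hat u$. For $\ell\ge1$, comparison with $u^*$ gives $|\mathcal E|_{\ell-1}\le2|\mathcal T|_{\ell-1}$. Hence $\phi_{\ell-1}|\mathcal E|\le8\phi_{\ell-1}|\mathcal T|+6\lambda$, and
\begin{equation*}
|\mathcal E|_\ell\le16|\mathcal T|+13\lambda\sqrt{\log n}\le mt/25+o(mt)\le mt/8 .
\end{equation*}
For $\ell=0$ we have $|\mathcal E|_0\le2m+\lambda\le mt/8$ directly. In both cases at most $m/2$ nodes lie in more than $t/2$ of these pairs.
\end{proof}

\emph{Stage 3: peeling.} For each $\ell$, every node sends an $\lceil\epsilon\log n\rceil$-bit fingerprint of its neighbourhood restricted to sample $\ell$, together with the parity of this string. The decoder recovers the samples in order. Suppose sample $\ell-1$ is known, or that $\ell=0$.

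The decoder gives each node a \emph{version} of its string, in a sequence of passes. In each pass it takes the nodes that have no version yet, splits them into connected components in $\D$, and computes $\hat u$ afresh on each component by linear programming. It then forms a guess for each such node $i$. For a doubtful pair $\{i,j\}$, the guess uses the version of $j$ if there is one, and the prediction of $\hat u$ otherwise. The decoder tests all strings of the correct parity that differ from the guess in at most $t$ doubtful pairs. If any passes, one that passes becomes the version of $i$.

We allow $\lfloor\log n\rfloor+1$ passes, so each fingerprint faces at most $n^{\epsilon/2}$ tests. Nodes are therefore unlucky independently with probability at most $n^{-\epsilon/2}$, and only unlucky nodes can receive wrong versions. Let $K=\lceil4/\epsilon\rceil$, and link two unlucky nodes if their distance in $\D$ is at most $2K+3$. The expected number of linked clusters of $K$ unlucky nodes is at most $n(\log n)^{O_\epsilon(1)}n^{-2}$. So w.h.p.
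\begin{equation}
\label{eq:clusters}
\text{every linked cluster has fewer than $K$ unlucky nodes.}
\end{equation}
In particular, wrong versions contribute fewer than $K\le t/2$ errors to any guess. By Lemma \ref{lem:predict}, in each pass the true string is among those tested for at least half of the remaining nodes. So every node receives a version.

In Case A, use the versions as the guesses in Lemma \ref{lem:rs} to obtain $\lceil4\log n\rceil$-bit fingerprints, and repeat the passes with these. W.h.p. no node is now unlucky, so sample $\ell$ is recovered.

In Case B, we first show that $\D$ has few short cycles. Let $\kappa$ now be the uniform density on the annulus $\big|\|x\|-1\big|\le4\eta_*$. For fixed $m$, the expected number of $m$-cycles with all steps in this annulus is at most $V(C\Delta\eta_*)^m\kappa^{*m}(0)$, where the convolution is taken on the torus. We have $\kappa^{*3}(0)=O(1)$, because two such annuli with centres about $1$ apart meet in volume $O(\eta_*^2)$. The Fourier decay of spheres and balls gives
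\begin{equation*}
|\hat\kappa(\nu)|\le C(1+\|\nu\|)^{-(d-1)/2}\min\{1,(\eta_*\|\nu\|)^{-1}\}.
\end{equation*}
For $m\ge4$ it follows that $\kappa^{*m}(0)\le C_m\int|\hat\kappa|^4=O_m(\log n)$. The expected number of cycles of bounded length is thus at most $V\log^{O(1)}n$. As $V\le n^{\epsilon/10}$, w.h.p. no unlucky node is within a given bounded distance of one. Hence the ball of radius $K(2K+4)+1$ in $\D$ around every unlucky node induces a tree.

Call a pair a \emph{conflict} if the versions of its two endpoints disagree on it. Every conflict has an unlucky endpoint. Let $U$ be the set of nodes within distance $K$ in $\D$ of an endpoint of a conflict. Each node of $U$ is within distance $K+1$ of an unlucky node. By \eqref{eq:clusters}, each component of $\D[U]$ lies in one of the balls above, so $\D[U]$ is a forest.

We claim that every pair on which some version is wrong lies inside $U$. This is clear for conflicts. The pairs on which both versions are wrong join unlucky nodes, so they form trees with fewer than $K$ nodes. The version of a leaf of such a tree has the correct parity. It is therefore wrong on a second pair, which must be a conflict. So the whole tree lies in $U$, as claimed.

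The decoder thus knows all of sample $\ell$ outside the forest $\D[U]$. The parity bit of a leaf of this forest determines its one remaining pair. Removing leaves one at a time recovers the whole sample.

\emph{Total length.} Stage 1 costs $O(n)$ bits. In Stages 2 and 3, the short fingerprints and parities cost $b^*+(T+2)\epsilon\log n+O_\epsilon(1)$ bits per node, where $T$ depends only on $d$. In Case A, Lemma \ref{lem:rs} adds $O_\epsilon(n+L\log n)=O_\epsilon(n+L\log V)$ bits. Since $b^*\ge\log n$, rescaling $\epsilon$ and applying Theorem \ref{thm:entropy} gives \eqref{eq:hard}. Every step is a search through a list of polynomial size, a linear program, or a standard polynomial-time computation. \qed

\section{Conclusion}
\label{sec:conclusion}

For soft graphs satisfying Assumption \ref{ass:soft}, neither separating the encoders nor requiring polynomial time costs anything to leading order. The same holds for hard graphs on a torus with $d\ge2$, small range and sufficiently large polylogarithmic degree, provided that $L=o(n)$ or $s=n^{-o(1)}$. Three problems remain. For hard graphs with bounded blocks and polynomially small range, our codes are optimal only up to a constant factor. The hard model on a domain with boundary is not covered. Finally, our decoders run in polynomial time of high degree, and it would be useful to reach the same rates in time nearly linear in the number of edges.

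\medskip
\noindent\emph{Correction to the statement of Lemma \ref{lem:rigid}.} The hypothesis ``$P$ lies in $B(0,R)$'' should read ``$P$ lies in $B(0,R-1/2)$''. The proof establishes only this narrower statement. Lemma \ref{lem:charts}, its sole application, uses it in that form, so Theorems \ref{thm:soft}--\ref{thm:hard} are unaffected.

\end{document}
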